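# Vocabulary-Independent Model Checking of Cognitive Attitudes Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

To model check beliefs and desires over belief bases, one must supply a finite vocabulary listing the formulas that the agents could hold. We ask whether a given verdict survives every finite enlargement of this vocabulary. Although each single vocabulary can be checked in polynomial space, this problem is undecidable, and more precisely $\Pi^0_1$-complete. Hardness holds for one agent with an empty belief base and formulas of modal depth three that use only implicit belief and complete attraction. The problem is decidable at modal depth at most two. Without attraction and repulsion it is coNEXPTIME-complete, even with several agents, belief expansion and forgetting. If desires are stored separately from beliefs, it stays in coNEXPTIME for the language with complete, but not realistic, attraction and repulsion.

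## 1 Introduction

Belief bases describe the mental states of agents compactly, because accessibility relations are computed from explicit beliefs and need not be listed (Lorini 2020). De Lima, Lorini, Perrotin and Schwarzentruber (2025) extend this approach to motivation by treating a desire as an explicit belief that something brings a reward. They obtain a language of belief, attraction and repulsion whose model checking problem is PSPACE-complete.

Besides a state and a formula, their model checker takes a *vocabulary*, which fixes the belief bases that count as conceivable. This input is usually chosen by convention. In their example it consists of the agents' actual beliefs, while de Lima, Lorini and Schwarzentruber (2023) also include the negations of these beliefs. The choice matters. A mother may turn out to believe that her child is not attracted to tidying up only because no reason for tidying up was put in his vocabulary.

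In this paper we ask whether one can decide that a verdict holds *however the vocabulary is enlarged*. One cannot, even for a single agent and formulas of modal depth three built from implicit belief and complete attraction (Theorem 1). Moreover, no computable function bounds the size or the nesting depth of the vocabulary needed to overturn a verdict (Corollary 1).

We then show that each of three changes makes this fragment decidable: removing attraction (Theorem 2), storing desires separately from beliefs (Corollary 2), and lowering the modal depth to two (Theorem 3). The second is of conceptual interest. De Lima et al. (2025) define desires from beliefs for economy, in line with the desire-as-belief thesis discussed by Lewis (1988). For implicit belief and complete attraction, that choice makes the difference between a decidable and an undecidable problem.

**Related work.** Lorini (2019) proves PSPACE-hardness of model checking in the context of all states. De Lima et al. (2023, 2025) give PSPACE procedures for a given finite vocabulary. All these problems concern a single context. To our knowledge, quantification over vocabularies has not been studied, even for belief alone.

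Undecidability over families of finite structures is familiar from parameterized verification (Apt and Kozen 1986). It was recently established for Medvedev's logic of finite powerset frames, using periodic tilings (Almeida and Knudstorp 2026; Pawlowski 2026). Our contexts are also built from powersets, but the hard fragment has no operator that moves along inclusion, and our reduction is of a different kind. We take from Gafni and Koutsoupias (1999) and Herlihy and Rajsbaum (1997) the idea of reducing from contractibility of loops, which they applied to three-process distributed tasks. That three orders on a finite set behave like a subdivided triangle is an idea of Scarf (1967); see also Ivanov (2022). Our contribution to the reduction is to extract three such orders from the nesting of explicit beliefs in an unknown vocabulary, and to realize them by a vocabulary in return. The upper bound of Theorem 2 adapts the breakpoint idea of Miyano and Hayashi (1984).

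Proofs are given in the appendix.

## 2 Belief base semantics

This section and the next recall the framework of de Lima et al. (2025). Let $\mathit{Agt}=\{1,\dots,n\}$, and let $\mathit{Atm}$ be a countably infinite set of atoms containing $\mathsf{good}_i$ and $\mathsf{bad}_i$ for each agent $i$. The language $\mathcal L_0$ is given by
$$\alpha ::= p\mid\neg\alpha\mid\alpha\wedge\alpha\mid\triangle_i\alpha .$$
We read $\alpha\to\beta$ as $\neg(\alpha\wedge\neg\beta)$. An empty disjunction is $\bot$.

**Definition 1 (State).** A state is a tuple $S=((B_i)_{i\in\mathit{Agt}},V)$ with $B_i\subseteq\mathcal L_0$ and $V\subseteq\mathit{Atm}$. We let $S\models p$ iff $p\in V$, and $S\models\triangle_i\alpha$ iff $\alpha\in B_i$. Boolean connectives are classical.

We call $\alpha\to\mathsf{good}_i$ a *desire* of agent $i$, and $\alpha\to\mathsf{bad}_i$ an *aversion*.

**Definition 2 (Alternatives).** Let $B_i$ be the base of agent $i$ at $S$. Then:

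- $S\,\mathcal E_i\,S'$ iff $S'$ satisfies every member of $B_i$;
- $S\,\mathcal A_i\,S'$ iff $S'$ satisfies the antecedent of some desire of $i$ in $B_i$;
- $S\,\mathcal R_i\,S'$ iff $S'$ satisfies the antecedent of some aversion of $i$ in $B_i$.

We say that $S'$ is respectively possible, attractive or repulsive.

**Definition 3 (Vocabulary).** A vocabulary is a tuple $\Gamma=(\Gamma_i)_{i\in\mathit{Agt}}$ of subsets of $\mathcal L_0$. Its context $\mathbf S_\Gamma$ is the set of states with $B_i\subseteq\Gamma_i$ for all $i$. It is *consistent* if some state of $\mathbf S_\Gamma$ satisfies all its formulas. Finiteness and inclusion are understood componentwise.

The *rank* of $\alpha\in\mathcal L_0$ is one plus the nesting depth of the operators $\triangle_i$ in $\alpha$. We write $B|k$ for the set of members of $B$ of rank at most $k$, so that $B|0=\emptyset$. The state $S|k$ is obtained by truncating every base of $S$ in this way. The following lemma is immediate from Definition 1.

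**Lemma 1.** *If $k\ge1$ and $S|(k-1)=S'|(k-1)$, then $S$ and $S'$ satisfy the same formulas of rank at most $k$.*

## 3 Language

The formulas and programs of $\mathcal L_{\mathsf{dyn}}$ are
$$\varphi ::= \alpha\mid\neg\varphi\mid\varphi\wedge\varphi\mid\Box_i\varphi\mid\mathsf{Att}_i\varphi\mid\mathsf{Rep}_i\varphi\mid\mathsf{RAtt}_i\varphi\mid\mathsf{RRep}_i\varphi\mid[\pi]\varphi,$$
$$\pi ::= +_i\alpha\mid -_i\alpha\mid\pi;\pi\mid\pi\cup\pi\mid{?\varphi}.$$
The five attitude operators express implicit belief, complete attraction and repulsion, and realistic attraction and repulsion. De Lima et al. (2025) write the last four with smiling and frowning faces. We put $\Diamond_i=\neg\Box_i\neg$. *Modal depth* counts the nesting of these five operators only, including occurrences in tests.

**Definition 4 (Satisfaction).** Let $S\in\mathbf S_\Gamma$, and let $S'$ range over $\mathbf S_\Gamma$. The relation $\models_\Gamma$ extends $\models$ by the following clauses:

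- $S\models_\Gamma\Box_i\varphi$ iff every $S'$ with $S\,\mathcal E_i\,S'$ satisfies $\varphi$;
- $S\models_\Gamma\mathsf{Att}_i\varphi$ iff $S\,\mathcal A_i\,S'$ for every $S'$ that satisfies $\varphi$;
- $S\models_\Gamma\mathsf{RAtt}_i\varphi$ iff $S\,\mathcal A_i\,S'$ for every $S'$ with $S\,\mathcal E_i\,S'$ that satisfies $\varphi$;
- $S\models_\Gamma[\pi]\varphi$ iff every execution of $\pi$ from $S$ ends in a state satisfying $\varphi$.

The clauses for $\mathsf{Rep}_i$ and $\mathsf{RRep}_i$ use $\mathcal R_i$ in place of $\mathcal A_i$. The programs $+_i\alpha$ and $-_i\alpha$ add $\alpha$ to $B_i$ and remove it from $B_i$, and are executable when the result lies in $\mathbf S_\Gamma$. Sequence, choice and test are as in dynamic logic.

For finite $\Gamma$ and $S$, deciding $S\models_\Gamma\varphi$ is PSPACE-complete (de Lima et al. 2025).

## 4 Vocabulary-independent model checking

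**Definition 5.** The input of *vocabulary-independent model checking* is a finite vocabulary $\Gamma^0$, a finite state $S_0\in\mathbf S_{\Gamma^0}$ and a formula $\varphi_0$. The question is whether $S_0\models_\Gamma\varphi_0$ for every finite $\Gamma\supseteq\Gamma^0$. A finite $\Gamma\supseteq\Gamma^0$ with $S_0\not\models_\Gamma\varphi_0$ is called *refuting*.

**Example 1.** In the example of de Lima et al. (2025), Bob believes that tidying up is tiring, that being tired is bad, that crepes are good and that missing television is bad:
$$B_b=\{\mathit{td}\to\mathit{ti},\ \mathit{ti}\to\mathsf{bad}_b,\ \mathit{cr}\to\mathsf{good}_b,\ \neg\mathit{tv}\to\mathsf{bad}_b\}.$$
Add his mother as an agent, with $B_m=\{\triangle_b\alpha:\alpha\in B_b\}$, and let $\Gamma^0=(B_b,B_m)$. Then both $\Box_m\mathsf{RRep}_b\,\mathit{td}$ and $\Box_m\neg\mathsf{RAtt}_b\,\mathit{td}$ hold. The first holds in every larger vocabulary. The second fails once $\mathit{td}\to\mathit{cr}$ is added to Bob's vocabulary, although nobody's actual beliefs have changed.

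In the single-agent case we drop agent indices and write $S_\emptyset$ for $(\emptyset,\emptyset)$.

**Theorem 1.** *Vocabulary-independent model checking for $\mathcal L_{\mathsf{dyn}}$ is $\Pi^0_1$-complete. Hardness holds for one agent, $\Gamma^0=\emptyset$, $S_0=S_\emptyset$, and formulas of modal depth three built from atoms, Boolean connectives, $\Box$ and $\mathsf{Att}$. It persists if $\Gamma$ ranges only over consistent finite vocabularies, or over all vocabularies, including infinite ones.*

**Corollary 1.** *There is no computable function $f$ such that every refutable input of this restricted form has a refuting vocabulary in which at most $f(|\varphi_0|)$ distinct ranks occur. In particular, neither the number of formulas needed nor their nesting depth has a computable bound.*

### Loops and rankings

A *loop instance* is a finite simplicial complex $K$ with a simple cycle of edges, cut at three vertices into arcs $L_1,L_2,L_3$. We require that pairwise adjacent vertices always span a simplex, and that an edge with both ends in $L_l$ lies in $L_l$. The vertices of $K$ are called *colours*. We write $v\sim w$ when $v$ and $w$ are equal or adjacent. In the reduction, $j$ and $l$ range over $\{1,2,3\}$.

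**Definition 6 (Ranking).** A ranking is a nonempty finite set $X$, in which each $x$ has a colour $c(x)$ and three positive integers $t_1(x),t_2(x),t_3(x)$, such that for all $x,y\in X$:

- **(R1)** if $c(x)\not\sim c(y)$, then some $z\in X$ has $t_j(z)<\max(t_j(x),t_j(y))$ for all $j$;
- **(R2)** if $c(x)\notin L_l$, then some $z\in X$ has $t_j(z)<t_j(x)$ for both $j\ne l$.

**Proposition 1.** *A loop instance has a ranking iff its cycle is contractible in $K$.*

### Reduction

We treat colours as atoms and take further atoms $p_j$ and $m_j$. For colours $v,w$ and $J\subseteq\{1,2,3\}$, define
$$\begin{aligned}
\mathit{flag}_j&:=\Box(\mathsf{good}\to p_j)\wedge\mathsf{Att}\,\neg p_j,\\
\mathit{pair}_{v,w}&:=\mathit{flag}_1\wedge\mathit{flag}_2\wedge\mathit{flag}_3\wedge\Diamond(\mathsf{good}\wedge v)\wedge\neg\mathsf{Att}\,w,\\
\mathit{obj}&:=\bigvee_v\mathit{pair}_{v,v},\\
\mathit{ask}_J&:=\Diamond\Big(\mathit{obj}\wedge\neg\mathsf{good}\wedge\bigwedge_{j\in J}m_j\Big).
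\end{aligned}$$
The formula associated with the instance is $\Phi:=\Diamond\mathit{obj}\wedge\Box(\chi_1\wedge\chi_2\wedge\chi_3)$, where
$$\begin{aligned}
\chi_1&:=\bigwedge_j\big(\mathit{flag}_j\to\Box((m_j\wedge\neg\mathsf{good})\to\mathit{flag}_j)\big),\\
\chi_2&:=\bigwedge_{v\not\sim w}\big(\mathit{pair}_{v,w}\to\mathit{ask}_{\{1,2,3\}}\big),\\
\chi_3&:=\bigwedge_l\bigwedge_{v\notin L_l}\big(\mathit{pair}_{v,v}\to\mathit{ask}_{\{1,2,3\}\setminus\{l\}}\big).
\end{aligned}$$

The bases satisfying $\mathit{obj}$ play the role of $X$, and $t_j$ is the rank at which a base acquires $\mathit{flag}_j$. A belief can only mention beliefs of lower rank, so $\chi_1$ forces these numbers to decrease. Attraction is what allows two bases to be compared. The desires of one base and the other beliefs of a second base always form a third base, at which $\mathit{pair}_{v,w}$ recognizes both colours.

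**Proposition 2.** *If $S_\emptyset\models_\Gamma\Phi$ for some vocabulary $\Gamma$, finite or not, then the instance has a ranking.*

**Proposition 3.** *If the instance has a ranking, then $S_\emptyset\models_\Gamma\Phi$ for some consistent finite $\Gamma$.*

## 5 Decidable cases

Let $\mathcal L^\Box_{\mathsf{dyn}}$ be the fragment without the four operators of attraction and repulsion.

**Theorem 2.** *Vocabulary-independent model checking for $\mathcal L^\Box_{\mathsf{dyn}}$ is coNEXPTIME-complete. Hardness holds for one agent and without programs.*

Now consider the variant with *primitive desires*. Each agent has three bases, listing the facts it believes, desires and is averse to. Each base has its own vocabulary, explicit operator, and programs for adding and removing formulas. The relation $\mathcal E_i$ is computed from the first base alone. A state is attractive if it satisfies a member of the second base, and repulsive if it satisfies a member of the third.

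**Corollary 2.** *With primitive desires, vocabulary-independent model checking is in coNEXPTIME for formulas without $\mathsf{RAtt}_i$ and $\mathsf{RRep}_i$.*

Finally, returning to the original semantics, the modal depth in Theorem 1 is optimal.

**Theorem 3.** *Vocabulary-independent model checking is decidable for $\mathcal L_{\mathsf{dyn}}$-formulas of modal depth at most two.*

## 6 Conclusion

We have shown that no algorithm can tell in general whether a verdict about cognitive attitudes depends on the chosen vocabulary. Since the problem is $\Pi^0_1$-hard, no sound and effective proof system derives all vocabulary-independent verdicts either. The question is decidable for belief alone, and for formulas of modal depth at most two such as those of Example 1.

We have not determined the exact complexity at depth two. We also leave open the fragment with only implicit belief and realistic attraction, and the language of only believing of de Lima et al. (2023).

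## Appendix: Proofs

### Proof of Proposition 1

Let $T=\{u\in\mathbb R_{\ge0}^3:u_1+u_2+u_3=1\}$ and $T_N=\{u\in\mathbb N^3:u_1+u_2+u_3=N\}$. Let $e_1,e_2,e_3$ be the unit vectors. A *filling* is a continuous map $F:T\to K$ that sends each side $u_l=0$ into $L_l$. A filling sends the corners to the three cut points. As the arcs are contractible, its boundary is homotopic to the cycle traversed once. Hence a filling exists iff the cycle is contractible.

**From a filling to a ranking.** The open stars of the vertices cover $K$. By the Lebesgue number lemma, for large $N$ we can give each $u\in T_N$ a colour $c(u)$ such that $F$ maps all points at sup-distance at most $2/N$ from $u/N$ into the open star of $c(u)$. Put $X=T_N$ and $t_j(u)=N+1-u_j$.

If $c(u)\not\sim c(u')$, the two open stars are disjoint, so $\|u-u'\|_\infty\ge3$. Since $u$ and $u'$ both have sum $N$, we get $\sum_j\min(u_j,u'_j)\le N-3$. Thus some $z\in T_N$ has $z_j>\min(u_j,u'_j)$ for all $j$, which gives (R1).

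If $u_l\le1$, the open star of $c(u)$ meets $L_l$, so $c(u)\in L_l$. Thus $c(u)\notin L_l$ implies $u_l\ge2$. Moving one unit from coordinate $l$ to each of the other two gives (R2).

**From a ranking to a filling.** For $q\in\mathbb Z^3$, let
$$g_q(x)=\max_j\,(t_j(x)-q_j).$$
Choose a minimizer $x(q)\in X$ of $g_q$ that depends only on $q$ modulo $(1,1,1)$. Any two minimizers of $g_q$ have $\sim$-related colours, since otherwise (R1) gives an element with a smaller value.

Let $q'=q+e_j$. Then $g_{q'}\le g_q\le g_{q'}+1$. If the two functions have the same minimum, then $x(q)$ also minimizes $g_{q'}$. Otherwise their minima differ by one, and $x(q')$ also minimizes $g_q$. In both cases $c(x(q))\sim c(x(q'))$.

Let $M$ be the largest number in the ranking. The map
$$u(q)=(M-q_1+q_2,\ M-q_2+q_3,\ M-q_3+q_1)$$
is a bijection from $\mathbb Z^3$ modulo $(1,1,1)$ onto the integer triples with sum $3M$. It turns the steps $e_1,e_2,e_3$ into $e_3-e_1$, $e_1-e_2$, $e_2-e_3$. Colour each $u(q)\in T_{3M}$ by $c(x(q))$. Then neighbours in the standard triangulation with vertex set $T_{3M}$ have $\sim$-related colours.

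Suppose $u(q)_l=0$. Then $q_l=q_{l+1}+M$, with indices modulo 3, so $t_l(x)-q_l<t_{l+1}(x)-q_{l+1}$ for every $x$. Hence $g_q$ is the maximum over the two indices $j\ne l$. By (R2), its minimizers have colours in $L_l$.

By the two requirements on loop instances, this colouring extends linearly to a filling. ∎

### Proof of Proposition 2

The formulas $\mathit{flag}_j$, $\mathit{pair}_{v,w}$, $\mathit{obj}$, $\mathit{ask}_J$ and $\chi_1,\chi_2,\chi_3$ do not depend on the valuation of the current state, so we evaluate them at bases $B\subseteq\Gamma$. Every state is possible at $S_\emptyset$. Hence all bases satisfy $\chi_1\wedge\chi_2\wedge\chi_3$, and the set $X$ of bases satisfying $\mathit{obj}$ is nonempty. For $B\in X$, choose a colour $c(B)$ such that $B$ satisfies $\mathit{pair}_{c(B),c(B)}$.

The formula $\mathit{flag}_j$ fails at the empty base and is preserved when a base grows. If it holds at $B$, it holds at a finite subset of $B$. Indeed, $\mathbf S_\Gamma$ is the set of all truth assignments to the atoms and to the formulas $\triangle\alpha$ with $\alpha\in\Gamma$, so both conjuncts are propositional entailments and compactness applies. For $B$ satisfying $\mathit{flag}_j$ we may therefore define
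$$t_j(B)=\min\{k:B|k\text{ satisfies }\mathit{flag}_j\}\ge1.$$

**Claim.** *If $B$ satisfies all three flags and $\mathit{ask}_J$, then some $Z\in X$ has $t_j(Z)<t_j(B)$ for all $j\in J$.*

Let $S'=(Z,V')$ witness $\mathit{ask}_J$, so that $Z\in X$. Let $j\in J$ and $k=t_j(B)$. The state $S'$ satisfies every member of $B|k$, and by Lemma 1 so does $S'|(k-1)$. The latter state also satisfies $m_j\wedge\neg\mathsf{good}$. Applying $\chi_1$ at $B|k$ shows that $Z|(k-1)$ satisfies $\mathit{flag}_j$. This proves the claim.

Condition (R2) follows from $\chi_3$ and the claim. For (R1), take $B,B'\in X$ with $c(B)\not\sim c(B')$. Let $B''$ consist of the members of $B$ that are not desires and the members of $B'$ that are desires.

A state satisfying $\mathsf{good}$ satisfies every formula $\alpha\to\mathsf{good}$. So $\Box(\mathsf{good}\to p_j)$ and $\Diamond(\mathsf{good}\wedge v)$ do not depend on the desires in a base. On the other hand, $\mathsf{Att}\,\neg p_j$ and $\mathsf{Att}\,w$ depend on nothing else. It follows that $B''$ satisfies $\mathit{pair}_{c(B),c(B')}$ and that
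$$t_j(B'')\le\max(t_j(B),t_j(B'))\quad\text{for all }j.$$
Now $\chi_2$ and the claim give (R1).

If $X$ is infinite, keep one base for each componentwise minimal triple $(t_1,t_2,t_3)$. There are finitely many such triples by Dickson's lemma, and (R1) and (R2) are preserved. ∎

### Proof of Proposition 3

Let $M$ be the largest number in the ranking, and let $k,k'$ range over $\{1,\dots,M\}$. Take fresh atoms $r_{j,k}$, $s_{j,k}$, and $h_x$ for $x\in X$. Define by induction on $k$:
$$\begin{aligned}
\mathit{com}_{j,k}&:=p_j\wedge\bigwedge_{x:\,t_j(x)>k}\neg h_x\wedge\bigwedge_v\Big(v\to\bigvee_{x:\,c(x)=v}h_x\Big),\\
\mathit{low}_{j,k}&:=\bigvee_{k'<k}(\triangle\beta_{j,k'}\wedge\triangle\delta_{j,k'}),\\
\beta_{j,k}&:=\mathit{com}_{j,k}\wedge r_{j,k}\wedge\Big(\big(m_j\wedge\bigvee_{k'\le k}s_{j,k'}\big)\to\mathit{low}_{j,k}\Big),\\
\alpha_{j,k}&:=\mathit{com}_{j,k}\wedge s_{j,k}\wedge\Big(\big(m_j\wedge\bigvee_{k'\le k}r_{j,k'}\big)\to\mathit{low}_{j,k}\Big),\\
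\delta_{j,k}&:=\neg\alpha_{j,k}\to\mathsf{good}.
\end{aligned}$$
Let $\Gamma$ consist of all $\beta_{j,k}$ and $\delta_{j,k}$. Its desires are exactly the $\delta_{j,k}$. Let $V_0$ consist of $\mathsf{good}$ and all $p_j$, $r_{j,k}$ and $s_{j,k}$. Any state with valuation $V_0$ satisfies all of $\Gamma$, so $\Gamma$ is consistent.

Fix $B\subseteq\Gamma$. Let $b_j$ be the least $k$ with $\beta_{j,k}\in B$, and $d_j$ the least $k$ with $\delta_{j,k}\in B$, where $\min\emptyset=\infty$. A state is not attractive at $B$ iff it satisfies $\alpha_{j,k}$ whenever $\delta_{j,k}\in B$.

**(a)** *$B$ satisfies $\mathit{flag}_j$ iff $b_j$ and $d_j$ are finite.*

Both $\beta_{j,k}$ and $\alpha_{j,k}$ imply $p_j$, which gives one direction. For the other, a state with valuation $V_0\setminus\{p_j\}$ refutes the first conjunct of $\mathit{flag}_j$ if $b_j=\infty$, and the second if $d_j=\infty$.

**(b)** *If all $b_j,d_j$ are finite, then $B$ satisfies $\mathit{pair}_{v,w}$ iff there are $x,y\in X$ with $c(x)=v$, $c(y)=w$, and $t_j(x)\le b_j$ and $t_j(y)\le d_j$ for all $j$.*

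A possible state satisfying $v$ satisfies each $\mathit{com}_{j,b_j}$, hence some $h_x$ with $x$ as required. Likewise, a non-attractive state satisfying $w$ gives $y$. Conversely, a state with valuation $V_0\cup\{v,h_x\}$ is possible, and a state with valuation $V_0\cup\{w,h_y\}$ is not attractive.

In particular, for each $z\in X$ the base $B_z=\{\beta_{j,t_j(z)},\delta_{j,t_j(z)}:j=1,2,3\}$ satisfies $\mathit{obj}$. So $S_\emptyset\models_\Gamma\Diamond\mathit{obj}$.

**(c)** *$B$ satisfies $\chi_1$.*

Suppose $b_j,d_j$ are finite, and let $S'$ be a possible state satisfying $m_j\wedge\neg\mathsf{good}$. Then $S'$ satisfies $\beta_{j,b_j}$ and $\alpha_{j,d_j}$, hence $r_{j,b_j}$ and $s_{j,d_j}$. If $d_j\le b_j$, then $\beta_{j,b_j}$ yields $\mathit{low}_{j,b_j}$. Otherwise $\alpha_{j,d_j}$ yields $\mathit{low}_{j,d_j}$. In both cases $S'$ satisfies $\mathit{flag}_j$ by (a).

**(d)** *If all $b_j,d_j$ are finite and some $z\in X$ has $t_j(z)<\max(b_j,d_j)$ for all $j\in J$, then $B$ satisfies $\mathit{ask}_J$.*

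Consider the state with base $B_z$ and valuation
$$\{p_1,p_2,p_3\}\cup\{m_j:j\in J\}\cup\{r_{j,k}:k\ge b_j\}\cup\{s_{j,k}:k\ge d_j\}.$$
It satisfies every $\mathit{com}_{j,k}$. Let $\beta_{j,k}\in B$. Then $k\ge b_j$, so $r_{j,k}$ holds. If the antecedent of the last conjunct of $\beta_{j,k}$ holds, then $j\in J$ and $k\ge d_j$. In that case $t_j(z)<k$, so $\mathit{low}_{j,k}$ holds. Thus the state satisfies $\beta_{j,k}$. Symmetrically, it satisfies $\alpha_{j,k}$, and hence $\delta_{j,k}$, whenever $\delta_{j,k}\in B$. It is therefore possible at $B$, and it witnesses $\mathit{ask}_J$.

By (a), (b) and (d), condition (R1) gives $\chi_2$ at $B$ and condition (R2) gives $\chi_3$ at $B$. Hence $S_\emptyset\models_\Gamma\Phi$. ∎

### Proofs of Theorem 1 and Corollary 1

Membership in $\Pi^0_1$ holds because finite vocabularies can be enumerated and each can be checked.

For hardness we use the Novikov–Boone theorem in the following form: deciding whether a word $w$ equals $1$ in a given finitely presented group is $\Sigma^0_1$-complete (Novikov 1955; Boone 1959). Add to the presentation a generator $a$ and the relator $a^{-1}w$. In the presentation complex, $a$ is an embedded circle, which is contractible iff $w=1$. Triangulate the complex so that this circle is a cycle of edges, cut the cycle into three arcs, and subdivide barycentrically once more. This effectively produces a loop instance.

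By Propositions 1–3, if $w=1$ then $S_\emptyset\models_\Gamma\Phi$ for some consistent finite $\Gamma$. If $w\ne1$ then $S_\emptyset\models_\Gamma\neg\Phi$ for every $\Gamma$, finite or not. Taking $\varphi_0=\neg\Phi$ proves all the hardness claims.

For the corollary, note that each $t_j(B)$ in the proof of Proposition 2 is the rank of a member of $\Gamma$, and that (R1) and (R2) only compare numbers. If $f$ existed, every instance with a ranking would therefore have one with numbers in $\{1,\dots,f(|\neg\Phi|)\}$. Elements with the same colour and numbers can be identified, so a finite search would decide the word problem. ∎

### Proof of Theorem 2

For the upper bound, we show that a refuting vocabulary exists iff there is a certificate of exponential size.

**Visible and hidden parts.** Let $P$ consist of the atoms of $\varphi_0$ and $\Gamma^0$, together with all $\mathsf{good}_i$ and $\mathsf{bad}_i$. Let $\widehat\Sigma_i$ consist of $\Gamma^0_i$ and all $\alpha$ such that $\triangle_i\alpha$, $+_i\alpha$ or $-_i\alpha$ occurs, at any depth, in $\varphi_0$ or $\Gamma^0$. We guess $\Sigma$ with $\Gamma^0\subseteq\Sigma\subseteq\widehat\Sigma$, and consider only vocabularies with $\Gamma_i\cap\widehat\Sigma_i=\Sigma_i$ for all $i$.

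The *visible part* of $S\in\mathbf S_\Gamma$ is the state $\sigma(S)=((B_i\cap\Sigma_i)_i,V\cap P)$. Its *hidden bases* are the sets $H_i(S)=B_i\setminus\Sigma_i$. The set $\mathit{Vis}$ of visible parts has exponential size, and any visible part can be combined with any hidden bases. The states $S$ and $\sigma(S)$ agree on every $\mathcal L_0$-formula occurring in the input. The hidden bases of $S_0$ are empty.

**Views.** Let $\Psi$ be the set of formulas $\psi$ such that some $\Box_i\psi$ occurs in $\varphi_0$. A *view* is a subset of $\mathit{Vis}\times\Psi$. The view of a hidden base $H$ records the counterexamples compatible with it:
$$W_\Gamma(H)=\{(\sigma(S'),\psi):S'\in\mathbf S_\Gamma,\ S'\models H,\ \psi\in\Psi,\ S'\not\models_\Gamma\psi\}.$$

For a tuple $\vec W$ of $n$ views and a subformula $\varphi$ of $\varphi_0$, define $(\sigma,\vec W)\Vdash\varphi$ as follows. Formulas of $\mathcal L_0$ are evaluated at $\sigma$, and connectives are classical. Programs act on $\sigma$ within $\mathit{Vis}$ and leave $\vec W$ fixed, with tests evaluated by $\Vdash$. Finally, $\Box_i\psi$ holds iff there is no $(\sigma',\psi)\in W_i$ with $\sigma\,\mathcal E_i\,\sigma'$. This relation is computable in exponential time.

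We have $S\,\mathcal E_i\,S'$ iff $\sigma(S)\,\mathcal E_i\,\sigma(S')$ and $S'\models H_i(S)$. Moreover, the programs in $\varphi_0$ do not change hidden bases. An induction on formulas and programs therefore gives
$$S\models_\Gamma\varphi\quad\text{iff}\quad\big(\sigma(S),(W_\Gamma(H_i(S)))_i\big)\Vdash\varphi.\tag{1}$$
Write $D(\sigma,\vec W)=\{(\sigma,\psi):\psi\in\Psi,\ (\sigma,\vec W)\not\Vdash\psi\}$.

**Certificates.** A certificate consists of a view $W^*$, an integer $d\ge1$, and a finite set $X$ of *runs* with a distinguished run $\mathit{top}$. Each run $x$ has a visible part $\sigma_x$ and, for each agent $i$, views
$$W^*=W_i^x(0)\supseteq W_i^x(1)\supseteq\dots\supseteq W_i^x(d).$$
Let $D_k(x)$ be the union of the sets $D(\sigma_x,(W_i^x(k_i))_i)$ over all $k_1,\dots,k_n\in\{k,\dots,d\}$. We require:

- **(C1)** $D(\sigma,(W_i^{x_i}(k_i))_i)\subseteq W^*$ for all $\sigma\in\mathit{Vis}$, all runs $x_i$ and all $k_i$;
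- **(C2)** $W_i^{\mathit{top}}(k)\subseteq W_i^x(k)$ for all $i,x,k$;
- **(C3)** for all $i,x,k$ and $e\in W_i^x(k)$, some run $y$ has $e\in D_d(y)$ and $D_{l-1}(y)\subseteq W_i^x(l)$ for $1\le l\le k$;
- **(C4)** $(\sigma(S_0),(W^*,\dots,W^*))\not\Vdash\varphi_0$.

**Lemma 2.** *If a certificate exists, then so does a refuting vocabulary.*

*Proof.* For $Z\subseteq X$, let $W_i^Z(k)$ be $W^*$ if $Z=\emptyset$, be $W_i^x(k)$ if $Z=\{x\}$, and be $W_i^{\mathit{top}}(k)$ otherwise. By (C2), this view can only shrink as $Z$ grows.

Take fresh atoms $q_x$ for $x\in X$. We define formulas $\mathit{is}_{y,k}$ and $\gamma_{i,k}$ by induction on $k$. The formula $\mathit{is}_{y,k}$ is the conjunction of the literals describing the visible part $\sigma_y$ and, for every agent $j$, of:

- $\triangle_jq_y$, and $\neg\triangle_jq_x$ for all $x\ne y$;
- $\triangle_j\gamma_{j,k}$, if $k\ge1$.

For $1\le k\le d$, put
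$$\gamma_{i,k}:=\bigwedge_{\emptyset\ne Z\subseteq X}\Big(\big(\bigwedge_{x\in Z}q_x\big)\to\bigvee\{\mathit{is}_{y,k-1}:D_{k-1}(y)\subseteq W_i^Z(k)\}\Big),$$
padded with a tautology in a fresh atom so that these formulas are distinct. Let
$$\Gamma_i=\Sigma_i\cup\{q_x:x\in X\}\cup\{\gamma_{i,1},\dots,\gamma_{i,d}\}.$$

Given a hidden base $H$ of agent $i$, let $Z=\{x:q_x\in H\}$. Let $k$ be the largest index with $\gamma_{i,k}\in H$, or $0$ if there is none. The intended view of $H$ is $N_i(H)=W_i^Z(k)$. For a state $S'$, put $D^N(S')=D(\sigma(S'),(N_j(H_j(S')))_j)$. We claim that
$$N_i(H)=\bigcup\{D^N(S'):S'\in\mathbf S_\Gamma,\ S'\models H\}.\tag{2}$$

If $Z=\emptyset$ or $k=0$, the inclusion $\supseteq$ follows from (C1). Otherwise, any $S'\models H$ satisfies $\mathit{is}_{y,k-1}$ for some $y$ with $D_{k-1}(y)\subseteq N_i(H)$, and then $D^N(S')\subseteq D_{k-1}(y)$.

For $\subseteq$, let $e\in N_i(H)$. If $Z\ne\emptyset$, obtain $y$ from (C3) at time $k$ for the run that defines $W_i^Z$. If $Z=\emptyset$, use any run at time $0$. Let $S'$ have visible part $\sigma_y$ and hidden bases $\{q_y,\gamma_{j,1},\dots,\gamma_{j,d}\}$, and let its true atoms outside $P$ be the $q_x$ with $x\in Z$. Then $e\in D_d(y)=D^N(S')$, and $S'$ satisfies every $\mathit{is}_{y,l}$. For $1\le l\le k$ and $\emptyset\ne Z'\subseteq Z$ we have
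$$D_{l-1}(y)\subseteq W_i^Z(l)\subseteq W_i^{Z'}(l).$$
So $S'$ satisfies $\gamma_{i,l}$ for $1\le l\le k$, and hence $S'\models H$. This proves (2).

The evaluation of $\psi$ by $\Vdash$ consults only pairs whose formula has smaller modal depth than $\psi$. By (1), (2) and induction on the depth of $\psi$, the views $N_i(H)$ and $W_\Gamma(H)$ thus contain the same pairs $(\sigma,\psi)$, for all $i$ and $H$. In particular $W_\Gamma(\emptyset)=W^*$. By (C4) and (1), $\Gamma$ is refuting. ∎

**Lemma 3.** *If a refuting vocabulary exists, then there is a certificate in which $|X|$ and $d$ are at most exponential in the size of the input.*

*Proof.* Let $\Gamma$ be refuting, and let $\rho\ge1$ bound its ranks. The variable $t$ ranges over $\{0,\dots,\rho\}$. Put $W^*=W_\Gamma(\emptyset)$ and $U_i^S(t)=W_\Gamma(H_i(S)|t)$.

For $\psi\in\Psi$ true at $S$, let $\mathrm{pin}_\psi(S)$ be the least $t$ such that $\psi$ stays true whenever each $H_i(S)$ is replaced by some $H_i(S)|t_i$ with $t_i\ge t$. For $\psi$ false at $S$, let $\mathrm{pin}_\psi(S)=\infty$. For $t\ge1$ we have
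$$S'\models H|t\ \text{ and }\ (\sigma(S'),\psi)\notin W_\Gamma(H|t)\quad\Longrightarrow\quad\mathrm{pin}_\psi(S')<t.\tag{3}$$
Indeed, truncating the hidden bases of $S'$ at ranks $t_i\ge t-1$ preserves its visible part and, by Lemma 1, the truth of $H|t$.

*Choice of runs.* Let $S_{\mathit{top}}$ be a state whose bases are the whole sets $\Gamma_i$. Let $\mathrm{ep}(t)$ count the $s\in\{1,\dots,t\}$ such that $U_i^{S_{\mathit{top}}}(s)\ne U_i^{S_{\mathit{top}}}(s-1)$ for some $i$. Views shrink as $s$ grows, so $\mathrm{ep}(t)\le E:=n\,|\mathit{Vis}|\,|\Psi|$. Put $\mathrm{ep}(\infty)=\infty$.

The *kind* of a state $S$ consists of $\sigma(S)$ and the values $\mathrm{ep}(\mathrm{pin}_\psi(S))$ for $\psi\in\Psi$. Besides $\mathit{top}$, the runs are the pairs $x=(\kappa,O)$, where $\kappa$ is the kind of some state and $O\subseteq\Psi$ contains only formulas with a finite value in $\kappa$. For such a run, choose a state $S_x$ of kind $\kappa$ that minimizes
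$$\mu_x=\max_{\psi\in O}\mathrm{pin}_\psi(S_x),$$
where $\max\emptyset=0$. There are at most $1+|\mathit{Vis}|(2E+4)^{|\Psi|}$ runs.

*Choice of times.* For $t\ge1$ and $x\ne\mathit{top}$, define
$$\lambda_{\mathit{top}}(t)=(\mathrm{ep}(t),-1,0),\qquad
\lambda_x(t)=\begin{cases}(\mathrm{ep}(t),0,\mu_x)&\text{if }t\le\mu_x,\\(\mathrm{ep}(t),1,\mu_x)&\text{if }t>\mu_x.\end{cases}$$
Order the triples that occur lexicographically and identify them with $1,\dots,d$. Then $d\le2|X|(E+1)$. Put $\lambda_x(0)=0$ for every run. Each $\lambda_x$ is nondecreasing. Define
$$\tau_x(k)=\max\{t:\lambda_x(t)\le k\},\qquad W_i^x(k)=U_i^{S_x}(\tau_x(k)),\qquad\sigma_x=\sigma(S_x).$$
Note that $\tau_x(0)=0$ and $\tau_x(d)=\rho$.

*Verification.* Condition (C4) follows from (1). So does (C1), because each tuple in it belongs to a state of $\mathbf S_\Gamma$. Condition (C2) holds because $\tau_{\mathit{top}}\ge\tau_x$ and $H_i(S_{\mathit{top}})\supseteq H_i(S_x)$.

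For (C3), let $e\in W_i^x(k)$ be witnessed by a state $S'\models H_i(S_x)|\tau_x(k)$ of kind $\kappa$. Take $y=(\kappa,O)$, where
$$O=\begin{cases}\{\psi:\mathrm{pin}_\psi(S')<\infty\}&\text{if }x=\mathit{top}\text{ or }\mu_x=0,\\\{\psi:\mathrm{pin}_\psi(S')<\mu_x\}&\text{otherwise.}\end{cases}$$
States of the same kind have the same visible part and falsify the same members of $\Psi$. Hence $e\in D_d(y)$.

Now let $1\le l\le k$ and $(\sigma_y,\psi)\notin W_i^x(l)$. We must show that $(\sigma_y,\psi)\notin D_{l-1}(y)$. Let $\theta\le\tau_x(l)$ be least with $(\sigma_y,\psi)\notin U_i^{S_x}(\theta)$. If $\theta=0$, we are done by (C1). Otherwise (3) gives $\mathrm{pin}_\psi(S')<\theta$. So $p=\mathrm{pin}_\psi(S_y)$ is finite, and $\mathrm{ep}(p)\le\mathrm{ep}(\theta-1)$.

It suffices to prove
$$\lambda_y(p)<\lambda_x(\theta).\tag{4}$$
Indeed, since $\lambda_x(\theta)\le l$, this gives $\tau_y(l-1)\ge p$. By the definition of $\mathrm{pin}_\psi$ and (1), it follows that $(\sigma_y,\psi)\notin D_{l-1}(y)$.

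Inequality (4) is clear if $p=0$ or $\mathrm{ep}(p)<\mathrm{ep}(\theta)$. The latter holds when $x=\mathit{top}$, because a view of $S_{\mathit{top}}$ then changes at $\theta$. In the remaining cases we compare the last two components of the triples.

- If $\mu_x=0$, then $\psi\in O$, so $p\le\mu_y$. The components are $(0,\mu_y)<(1,0)$.
- If $\mu_x>0$, then $\mu_y<\mu_x$, because $S'$ was a candidate for $S_y$. If $\psi\in O$, the middle component of $\lambda_y(p)$ is $0$. If $\psi\notin O$, then $\theta>\mathrm{pin}_\psi(S')\ge\mu_x$, so the middle component of $\lambda_x(\theta)$ is $1$. Either way (4) holds. ∎

A certificate of this size can be guessed and checked in exponential time. By Lemmas 2 and 3, the problem is in coNEXPTIME.

**Hardness.** We use oracle-3-satisfiability, which is NEXPTIME-complete (Babai, Fortnow and Lund 1991). Its input is a Boolean formula $\beta(z,x_1,x_2,x_3,y_1,y_2,y_3)$, where $z$ is a tuple of variables, each $x_j$ is a tuple of $s\ge1$ variables, and each $y_j$ is a single variable. The question is whether some $A\subseteq\{0,1\}^s$ makes $\beta$ true for all $z,x_1,x_2,x_3$ when $y_j$ is read as $x_j\in A$.

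Take one agent and $\Gamma^0=\{e_j\to p_l,\ e_j\to\neg p_l:1\le j\le3,\ 1\le l\le s\}$, where the $e_j$ and $p_l$ are atoms. With further atoms $q_l$, define
$$\begin{aligned}
\mathit{code}&:=\bigwedge_{j,l}\big(\triangle(e_j\to p_l)\leftrightarrow\neg\triangle(e_j\to\neg p_l)\big),\\
\mathit{in}&:=\Diamond\top\wedge\bigwedge_l\big((p_l\to\Box q_l)\wedge(\neg p_l\to\Box\neg q_l)\big).
\end{aligned}$$
Obtain $\beta^*$ from $\beta$ by reading $z$ as fresh atoms, the $l$-th bit of $x_j$ as $\triangle(e_j\to p_l)$, and $y_j$ as $\Diamond(e_j\wedge\mathit{in})$. Put
$$\Theta:=\Box((\mathit{code}\wedge\Diamond\top)\to\beta^*).$$

Let $Q_a$ be the conjunction of literals saying that $(q_1,\dots,q_s)=a$. For $\Gamma\supseteq\Gamma^0$, let $A_\Gamma$ be the set of $a$ such that some base satisfies $\Diamond\top\wedge\Box Q_a$. Consider a base consisting of the members of $\Gamma^0$ that code $(x_1,x_2,x_3)$ and at most one formula $Q_a$. It is compatible with $e_j$, forces $(p_1,\dots,p_s)=x_j$ wherever $e_j$ holds, and does not constrain the bases of its alternatives. So it satisfies $\Diamond(e_j\wedge\mathit{in})$ iff $x_j\in A_\Gamma$.

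It follows that if $S_\emptyset\models_\Gamma\Theta$, then $A_\Gamma$ is a solution. Conversely, given a solution $A$, let $\Gamma=\Gamma^0\cup\{Q_a:a\in A\}$. Then $A_\Gamma=A$, and every base satisfying $\mathit{code}\wedge\Diamond\top$ has the form just considered. Hence $S_\emptyset\models_\Gamma\Theta$. So $(\Gamma^0,S_\emptyset,\neg\Theta)$ has a refuting vocabulary iff a solution exists. ∎

### Proof of Corollary 2

Introduce agents $i^+$ and $i^-$ for each $i$. Represent a desired fact $\alpha$ by $\neg\alpha$ in the base of $i^+$, and a fact $\alpha$ to which $i$ is averse by $\neg\alpha$ in the base of $i^-$. Translate explicit operators and programs accordingly, at every depth. Then $\mathsf{Att}_i\varphi$ becomes $\Box_{i^+}\neg\varphi$, and $\mathsf{Rep}_i\varphi$ becomes $\Box_{i^-}\neg\varphi$.

This gives an input for Theorem 2 with $3n$ agents, and refuting vocabularies translate to refuting vocabularies. Conversely, suppose the translated input is refutable. Apply Lemma 3 and then Lemma 2, placing a double negation in front of each new vocabulary member as it is defined. The proof of Lemma 2 is unaffected. The vocabularies of $i^+$ and $i^-$ now contain only negations, and their explicit operators are applied only to negations. The resulting vocabulary is therefore the translation of a refuting vocabulary with primitive desires. ∎

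### Proof of Theorem 3

Keep $P$, $\Sigma$, $\mathit{Vis}$ and the hidden bases from the proof of Theorem 2. Given a hidden base $H$ of agent $i$ and a state $S'$, let $\epsilon\in\{0,1\}^3$ record whether $S'$ satisfies all of $H$, the antecedent of some desire of $i$ in $H$, and the antecedent of some aversion of $i$ in $H$. The *trace* of $H$ is the set of pairs $(\sigma(S'),\epsilon)$ for $S'\in\mathbf S_\Gamma$. There are at most $R=2^{8|\mathit{Vis}|}$ traces. Let $\mathcal T_i(\Gamma)$ be the set of traces of the hidden bases of $i$.

The truth of a subformula of depth zero depends only on the visible part of a state. Hence the truth of a subformula of depth one depends only on the visible part and the traces of the hidden bases. At $S_0$, and at all states reached from it by the programs in $\varphi_0$, the hidden bases are empty. At these states, whether $S'$ is an alternative depends only on $\sigma(S')$. So the truth of $\varphi_0$ at $S_0$ depends only on $\Sigma$ and the sets $\mathcal T_i(\Gamma)$. It remains to realize these sets by a vocabulary of computably bounded size.

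For each $i$, select one hidden base for each trace in $\mathcal T_i(\Gamma)$. Partition $\Gamma_i\setminus\Sigma_i$ according to sort (desire, aversion or other) and membership in the selected bases. This gives at most $3\cdot2^R$ blocks per agent. For a block $G$ of desires or aversions, let $\eta_G$ be the disjunction of their antecedents. For any other block, let $\eta_G$ be the conjunction of its members.

For $\sigma\in\mathit{Vis}$, let $Y_\sigma$ be the nonempty set of truth vectors of $(\eta_G)_G$ attained at states with visible part $\sigma$. Since $P$ contains all $\mathsf{good}_i$ and $\mathsf{bad}_i$, the sets $Y_\sigma$ determine the trace of every union of blocks.

Take one fresh atom per block. For each $\sigma$, choose a map from the valuations of these atoms onto $Y_\sigma$. Express coordinate $G$ of these maps by a formula $\eta'_G$ in disjunctive normal form over the visible literals and the fresh atoms. Conjoin it with a tautology in the atom of $G$, so that the formulas $\eta'_G$ are distinct conjunctions not occurring in the input. Replace each block $G$ of agent $i$ by $\eta'_G\to\mathsf{good}_i$, by $\eta'_G\to\mathsf{bad}_i$ or by $\eta'_G$, according to its sort.

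The traces in the new vocabulary are exactly the old traces of unions of blocks. Each selected base is such a union, so every $\mathcal T_i(\Gamma)$ is preserved. Up to renaming of fresh atoms, the new vocabulary belongs to a finite list computable from the input. Model checking each vocabulary on this list decides the problem. ∎
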